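# FAST PSEUDO-GAUSSIAN SKETCHING FROM TWO PLANTED CONJECTURES: BELOW THE EXPONENT 3/2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Privacy-amplifying sketching for federated learning is analyzed for dense Gaussian matrices, and a $b\times d$ sketch of this kind costs $bd$ operations per vector. A *trapdoored* Gaussian matrix avoids this cost: its owner can apply it quickly, yet no efficient observer of its entries can tell it from a Gaussian matrix. The published real-valued candidate, based on Kac's walk, assumes its own pseudorandomness.

We construct trapdoored Gaussian matrices from two earlier conjectures: that hypergraph planted clique and Gaussian graph matching are hard for polynomial-size circuits. An $n\times n$ matrix is sampled and applied in $O(n^{1.394})$ arithmetic operations. For $b=d^{\alpha}$ with fixed $\alpha\in[1/3,1]$, the cost is $O((d\sqrt b)^{0.93})$. The square exponent becomes $6/5+\varepsilon$ if the matrix multiplication exponent is 2. Efficiently checkable utility guarantees carry over to these sketches, and so does privacy, against efficient observers who lack the trapdoor. The results are asymptotic and use fast matrix multiplication.

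## 1 INTRODUCTION

In federated learning, a linear sketch lets clients send short messages that the server can still add. Fed-SGM (Li et al., 2025) also uses the secrecy of a Gaussian sketch in its privacy analysis. Fed-DSSGM (Anonymous, 2027) gives compression and privacy to two separate Gaussian sketches.

Both designs trade communication for computation. A single sketch in the vision experiment of Anonymous (2027) has about $1.7\times10^{13}$ entries. That paper names the $O(bd)$ cost as its main computational drawback and leaves other sketches to future work. Substituting a standard fast transform is not enough. Such transforms preserve norms, whereas a privacy argument may depend on the whole distribution of the matrix.

The protocols of Anonymous (2027) already generate the sketch pseudorandomly. The natural question is therefore whether pseudorandomness can also make it fast. Over finite fields it can, assuming learning parity with noise (Vaikuntanathan and Zamir, 2026; Braverman and Newman, 2025). Over the reals, Vaikuntanathan and Zamir propose a short Kac walk and conjecture that it is pseudorandom. We know of no published reduction that gives a polynomial saving for Gaussian matrices from an independently studied problem.

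We give such a reduction. It rests on a general way of turning a signal that is hard to detect in Gaussian noise into a pseudo-Gaussian matrix (Section 2). We use this twice.

First, assuming that Gaussian graph matching is hard, secretly permuted copies of one dense template yield many pseudo-Gaussian matrices (Section 3). Applying all of them together reduces to multiplying the template by other matrices.

Second, assuming also that hypergraph planted clique is hard, we build an $n\times n$ sketch from about $(n/m)^{3/2}$ Gaussian matrices of size $m\times m$, where tiling needs $(n/m)^2$ (Section 4). The first construction then supplies these small matrices. The two savings multiply, giving our main result: cost $O(n^{1.394})$. Sparse rank-one signals applied term by term cannot go below the exponent $3/2$ (Remark 2.4).

## 2 FROM QUIET SIGNALS TO GAUSSIAN SKETCHES

**Conventions.** All matrix dimensions are $d^{\Theta(1)}$, and $d$ is large. Put $\ell=\ln d$ and fix an integer precision $p$ with $\ell^2\le p\le d^{o(1)}$. *Negligible* means smaller than every inverse polynomial in $d$. *Almost always* means except with negligible probability. The letters $Z$ and $G$ denote arrays of independent standard Gaussians. For matrices, $\|\cdot\|$ is the operator norm. Costs count real arithmetic operations and draws from standard scalar distributions.

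A *test* is a polynomial-size randomized circuit, identified with its acceptance probability. It reads reals to polynomially many bits. As usual in Gaussian average-case reductions, we suppress the exponentially small discretization errors. A test is *smooth* if it is $2^{O(p)}$-Lipschitz. We write $X\approx Y$ if all smooth tests have negligible advantage. This relation survives efficient $2^{O(p)}$-Lipschitz maps and polynomial-length hybrid arguments. It also holds if $X$ and $Y$ can be coupled within distance $2^{-\Omega(p^2)}$ almost always.

Smoothness only expresses finite precision: if $X\approx G$, then no test at all distinguishes them once entries are rounded to multiples of $2^{-p}$. To see this, let $\psi(x)=\min\{1,2^{2p}\operatorname{dist}(x,\text{rounding boundaries})\}$. For any test $f$, both $\psi$ and $\psi\cdot(f\circ\mathrm{round})$ are smooth, and $\psi(G)=1$ almost always.

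**Definition 2.1** (Quiet signal). A *signal* is an efficiently samplable pair $(F,\sigma)$, where $F$ is a possibly empty *template* and $\sigma\in\mathbb R^M$ has $\mathbb E\|\sigma\|_2^4\le d^{O(1)}$. Given $F$, the vector $\sigma$ is efficiently samplable, is distributed as $-\sigma$, and has identity covariance. A fixed set of $n^2$ coordinates forms an $n\times n$ matrix $[\sigma]$. Let $P_y$ be the law of
$$\big(F,\ \sqrt y\,\sigma+\sqrt{1-y}\,Z\big).$$
The signal is *$y$-quiet* if:

1. every test that accepts $P_0$ with negligible probability also accepts $P_y$ with negligible probability;
2. $\sqrt y\,\|[\sigma]\|\le\sqrt n/\ell^3$ almost always.

A suitably weighted sum of quiet signals looks Gaussian apart from a small additive error.

**Theorem 2.2** (Sums of quiet signals). *Let the signal be $y$-quiet, with $d^{-O(1)}\le y\le\ell^{-6}$. In $d^{o(1)}/y$ operations one can draw coefficients $c_1,\dots,c_T$, with $T=d^{o(1)}/y$, such that the following holds. If the $\sigma_t$ are drawn independently given $F$, then $W=\sum_tc_t[\sigma_t]$ satisfies*
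$$(F,W)\approx(F,\ \beta Z+E).$$
*Here $(\beta,E)$ is efficiently samplable given $F$, the matrix $Z$ is independent of $(F,\beta,E)$, and almost always*
$$0.99\le\beta\le1,\qquad\|E\|\le\sqrt n/100.\tag{1}$$

The error can be removed without losing fast multiplication. Put $L=10p^2$, and let $\exp_p$ be the Taylor polynomial of the exponential of degree $p^2$. Given $W_1,\dots,W_{2L}$, define $\Omega_i=(W_i-W_i^\top)/\sqrt{2n}$ and
$$\Phi(W_1,\dots,W_{2L})=S_1\Big(\prod_{i\le L}\exp_p\Omega_i\Big)\,B\,S_2\Big(\prod_{i>L}\exp_p\Omega_i\Big).$$
Here $S_1,S_2$ are independent uniform draws of $\operatorname{diag}(\pm1,1,\dots,1)$. The matrix $B$ is bidiagonal with independent entries: $\chi_n,\dots,\chi_1$ on the diagonal and $\chi_{n-1},\dots,\chi_1$ above it.

**Theorem 2.3** (Removing the error). *Suppose that a family of polynomially many matrices satisfies $(W_i)\approx(\beta_iZ_i+E_i)$. Assume that the $Z_i$ are independent of each other and of all the pairs $(\beta_j,E_j)$, and that (1) holds for all pairs almost always. Apply $\Phi$, with fresh randomness, to disjoint groups of $2L$ matrices. The resulting family is $\approx$ a family of independent Gaussian matrices.*

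By Horner's rule, applying $\Phi$ or its transpose takes a fixed sequence of $O(p^4)$ products with the $W_i$ and $W_i^\top$, and $O(np^4)$ other operations. The proofs are in Appendices B and C.

*Remark 2.4* (The exponent $3/2$). Suppose that $\sigma=[\sigma]$ has rank one, with $s$ nonzero rows and columns. Testing the largest entry shows that quietness forces $\sqrt y\max_{ij}|\sigma_{ij}|\le2\ell$ almost always. Together with condition 2 and $\mathbb E\|\sigma\|_F^2=n^2$, this gives $yn^2=O(\min\{s^2\ell^2,n\})$. Applying $1/y$ such terms one at a time therefore costs $s/y=\Omega(n^{3/2}/\ell)$. To do better, different terms must share work.

## 3 TEMPLATE METHOD: MANY SKETCHES FROM ONE MATRIX

Identify symmetric $2m\times2m$ matrices with zero diagonal with $\mathbb R^M$, where $M=\binom{2m}2$. Write $A^\pi_{ij}=A_{\pi(i)\pi(j)}$.

**Assumption 3.1** (Gaussian graph matching). Fix any $\delta>0$ and put $\lambda=m^{-\delta}$. Let $A,Z$ be independent standard Gaussians in $\mathbb R^M$, and let $\pi$ be a uniform permutation. For all large $m$, every polynomial-size circuit family has advantage at most $1/2$ in distinguishing $(A,\lambda A^\pi+\sqrt{1-\lambda^2}Z)$ from $(A,Z)$.

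Take the template $F=\sqrt M A/\|A\|_2$, where the norm is that of $\mathbb R^M$. Let $\sigma=\pm SF^\pi S$, with a uniform sign, a uniform diagonal sign matrix $S$ and a uniform $\pi$. Let $[\sigma]$ be the upper right $m\times m$ block.

**Lemma 3.2.** *Under Assumption 3.1, this signal is $m^{-2\delta}\ell^{-4}$-quiet for every fixed $\delta>0$.*

**Theorem 3.3** (Batched sketches). *Under Assumption 3.1, for every $\varepsilon>0$ and polynomial $Q$, one can sample $Q$ matrices of size $m\times m$ that are jointly $\approx$ independent Gaussian matrices, in $O((m^2+Qm)d^\varepsilon)$ operations. Any $q$ of them, or their transposes, can be applied to one vector each using $O(d^\varepsilon)$ products of $F$ with a $2m\times q$ matrix and $O(qmd^\varepsilon)$ other operations.*

Let $\omega(\kappa)$ be the exponent of multiplying an $m\times m$ matrix by an $m\times m^\kappa$ matrix, and put $\omega=\omega(1)$.

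*Remark 3.4.* Tiling an $n\times n$ sketch with $(n/m)^2=m^\kappa$ of these matrices gives the exponent $2\omega(\kappa)/(\kappa+2)$. This is at least $4/3$, whatever the true cost of matrix multiplication. The next section reduces the number of small matrices needed.

## 4 PLANTED METHOD: TWO-STAGE SKETCHING

**Assumption 4.1** (Hypergraph planted clique). Fix any $r\ge2$ and $0<\gamma<1/2$, and put $k_0=\lfloor N^\gamma\rfloor$. Take the random $r$-uniform hypergraph on $rN$ vertices with edge probability $1/2$. For all large $N$, every polynomial-size circuit family has advantage at most $1/2$ in detecting a clique planted on $rk_0$ uniformly chosen vertices.

Fix positive integers $r_1,r_2$ and set
$$K=N^{r_1},\qquad m=N^{r_2},\qquad n=Km,\qquad k=k_0^{r_1}\le\sqrt K.$$
Split $\mathbb R^n$ into $K$ blocks of length $m$. Draw $u$ by choosing $k$ blocks uniformly, filling them with independent standard Gaussians, and setting the other entries to zero. Draw $v$ independently in the same way. The *block signal* is $\sigma=[\sigma]=(K/k)\,uv^\top$, with no template.

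**Lemma 4.2.** *Under Assumption 4.1 with $r=2(r_1+r_2)$, the block signal is $y$-quiet for*
$$y=\Big(\frac{k_0^{r_1+r_2}}{4\ell^2n}\Big)^2=n^{2\gamma-2-o(1)}.$$

For $\gamma$ near $1/2$, Theorem 2.2 needs only about $n$ block signals. Their nonzero blocks are independent Gaussian vectors. Those lying in the same block position are all multiplied by the same part of the input, so they can be stacked into small matrices.

**Construction of $W=(K/k)\sum_tc_tu_tv_t^\top$.**

1. Draw the coefficients $c_t$ and the block positions of every $u_t$ and $v_t$.
2. For each block position, take the required blocks of the $v_t$ to be distinct rows of fresh matrices from Theorem 3.3. Do the same for the $u_t$.

**Multiplication by $W$.**

1. Apply each matrix on the $v$ side to its block of $x$, in one batch.
2. For each $t$, add $k$ of the results to obtain $\langle v_t,x\rangle$, and multiply by $c_tK/k$.
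3. Apply the transposed matrices on the $u$ side to these scalars, in one batch, and add the results within each block.

Multiplication by $W^\top$ exchanges the two sides. The final sketch $\hat G$ consists of $\lceil d/n\rceil$ matrices $\Phi(W_1,\dots,W_{2L})$ placed side by side, where $n\ge b$, with surplus rows and columns removed. One template serves the whole sketch.

### 4.1 Main Guarantee

**Theorem 4.3.** *Suppose that Assumptions 3.1 and 4.1 hold. Fix $\kappa\ge1$, $\alpha\in[1/(\kappa+1),1]$ and $\varepsilon>0$, and let $b=d^{\alpha+o(1)}\le d$. There is a random matrix $\hat G\in\mathbb R^{b\times d}$ with $\hat G\approx G$ such that sampling its description, and computing $\hat Gx$ or $\hat G^\top x$ for any $x$, each take*
$$O\Big((d\sqrt b)^{\frac{\omega(\kappa)}{\kappa+3/2}+\varepsilon}\Big)$$
*operations.*

Le Gall and Urrutia (2018) prove $\omega(2)<3.252$. Taking $\kappa=2$ gives $O((d\sqrt b)^{0.93})$ for $\alpha\ge1/3$, and $O(n^{1.394})$ for square matrices. Their bound $\omega(3/2)<2.797$, with $r_1=r_2=1$, gives $O(n^{1.399})$ using only 4-uniform hypergraphs.

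### 4.2 Privacy and Convergence

**Corollary 4.4** (Transfer of guarantees). *Work under the hypotheses of Theorem 4.3. Let a polynomial-time algorithm $\mathcal M$ use polynomially many independent sketches $G/\sqrt b$. Suppose that it only multiplies them, or their transposes, by vectors of norm at most $2^p$, and stochastically rounds each result to multiples of $2^{-p}$. Let $\hat{\mathcal M}$ use independent copies of $\hat G/\sqrt b$ instead. Then, on any input, no test distinguishes the outputs of $\mathcal M$ and $\hat{\mathcal M}$ with non-negligible advantage.*

In particular, efficiently checkable events, such as reaching a small gradient, keep their probabilities up to a negligible error. If the output of $\mathcal M$ is $(\epsilon_p,\delta_p)$-differentially private with $\epsilon_p=O(\log d)$, then for all tests $f$ and neighboring datasets $\mathcal D,\mathcal D'$,
$$\mathbb Ef(\hat{\mathcal M}(\mathcal D))\le e^{\epsilon_p}\,\mathbb Ef(\hat{\mathcal M}(\mathcal D'))+\delta_p+\text{negligible}.$$
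This is computational differential privacy (Mironov et al., 2009).

*Remark 4.5.* The observer must not hold the description of a sketch whose secrecy is needed. Also, the corollary only transfers guarantees that the dense algorithm has. In Fed-DSSGM the hidden matrix is used again to lift the update, so a privacy guarantee must cover the lifted vector. We neither use nor confirm Theorem 4.2 of Anonymous (2027).

## 5 COMPUTATION COST COMPARISON

Table 1 compares the routes. Its middle column of exponents uses the bound $\omega\le9/4$ announced in a recent preprint (OpenAI, 2026). Nothing else in this paper depends on that bound.

**Table 1:** Exponent of $n$ for an $n\times n$ sketch, up to an arbitrarily small $\varepsilon$.

| Method | Earlier bounds on $\omega(\kappa)$ | $\omega\le9/4$ | $\omega=2$ |
|---|---|---|---|
| Dense Gaussian | 2 | 2 | 2 |
| Sparse rank-one signals, term by term | $\ge3/2$ | $\ge3/2$ | $\ge3/2$ |
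| Template alone, $\kappa=1$ | 1.582 | 3/2 | 4/3 |
| Two stages (Theorem 4.3) | **1.394** | **27/20** | **6/5** |

The hidden factors are large, and we make no claim of a speedup at present model sizes.

## 6 CONCLUSION

Under two earlier average-case conjectures, a sketch that efficient observers cannot distinguish from Gaussian can be sampled and applied in $O(n^{1.394})$ operations. One conjecture reduces the number of Gaussian blocks, and the other lets the remaining blocks share their work. We do not reach the near-linear cost that the Kac conjecture would give. That goal remains open, as do constructions from lattice assumptions and with practical constants.

## A RELATED WORKS

**Fast substitutes for Gaussian matrices.** The notion of a trapdoored matrix is due to Vaikuntanathan and Zamir (2026) and Braverman and Newman (2025). Pillai et al. (2026) study the Kac conjecture. Kapralov et al. (2016) and Dereziński (2023) imitate a Gaussian sketch of a fixed data matrix, and Lev et al. (2026) analyze the privacy of a particular fast mechanism. Our guarantee covers an observer who reads every entry of the sketch. Using different sketches for different jobs was suggested by Fed-DSSGM.

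**The assumptions.** Hypergraph planted clique underlies hardness results for tensor problems (Zhang and Xia, 2018; Luo and Zhang, 2020). Wu et al. (2023) determine the statistical threshold for Gaussian graph matching. Polynomial-time matching is known for every constant correlation (Ding and Li, 2022). Ding et al. (2023) give low-degree evidence of hardness at vanishing correlation in the Erdős–Rényi version. We need only polynomially small correlation.

**Borrowed techniques.** Using a noise operator to confine efficient tests to low degrees comes from Nagda and Raghavendra (2025). Hirahara and Shimizu (2024) amplify planted clique hardness by self-reduction. The conversion of edges to Gaussians follows Ma and Wu (2015). The weights in Appendix B are those of Richardson extrapolation. The coupling in Appendix C is in the spirit of Oliveira (2009).

## B PROOF OF THEOREM 2.2

### B.1 Two amplitude distributions

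Put $D=\lceil\ell^2\rceil$ and $\tau=\ell^{-2}$. Take the nodes $\rho_0=\tau/(2D)$ and $\rho_j=j/(2D)$ for $1\le j\le D$. The Lagrange weights
$$w_j=\prod_{i\ne j}\frac{\rho_i^2}{\rho_i^2-\rho_j^2}$$
satisfy $\sum_jw_j\rho_j^{2i}=0$ for $1\le i\le D$. Explicitly, $w_0=\prod_{i=1}^D(1-\tau^2/i^2)^{-1}\in[1,2]$, and
$$w_j=(-1)^j\frac{2\tau^2}{j^2-\tau^2}\binom{2D}{D+j}\Big/\binom{2D}{D}\qquad(j\ge1).$$
Hence $\sum_{j\ge1}|w_j|\le5\tau^2$.

Put $a_j=w_j\rho_0^2/\rho_j^2$ and $C_0=\sum_{j\text{ even}}a_j\ge1$. Let $\nu^+$ give mass $a_j/C_0$ to $\rho_j$ for even $j$. Let $\nu^-$ give mass $|a_j|/C_0$ to $\rho_j$ for odd $j$, and its remaining mass to 0. These probability measures on $[0,1/2]$ have three properties:

- their moments of orders $4,6,\dots,2D+2$ agree;
- $\nu^+$ is supported on $[\rho_0,1/2]$;
- $\mathbb E_{\nu^-}\rho^2\le5\tau^2\rho_0^2$.

**Lemma B.1.** *For any $y'\le y$, no test distinguishes $\int P_{y'\rho^2}\,d\nu^+(\rho)$ from $\int P_{y'\rho^2}\,d\nu^-(\rho)$ with non-negligible advantage.*

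*Proof.* Let $T_\rho f(F,x)=\mathbb Ef(F,\rho x+\sqrt{1-\rho^2}Z)$. Then $\mathbb E_{P_{y'}}T_\rho f=\mathbb E_{P_{y'\rho^2}}f$. In particular, condition 1 of Definition 2.1 also holds at $y'$.

Suppose that a test $f$ has advantage at least $\xi=d^{-C}$ for infinitely many $d$. By symmetry of $\sigma$, we may take $f$ to be even in $x$. For each $F$, write its Hermite expansion as $\sum_if_{2i}$. Put $\mu=\nu^+-\nu^-$ and
$$h=\int T_\rho f\,d\mu-\Big(\int\rho^2d\mu\Big)f_2=\sum_{i\ge D+2}\Big(\int\rho^{2i}d\mu\Big)f_{2i}.$$
Thus $\mathbb E_{P_0}h^2\le4^{-2D}$, which is negligible.

Under $P_{y'}$, given $F$, the vector $x$ has identity second moment. So $\mathbb E_{P_{y'}}f_2=0$, and $|\mathbb E_{P_{y'}}h|\ge\xi$. Moreover,
$$f_2(F,x)=\tfrac12\big\langle\mathbb E_Z[f(F,Z)(ZZ^\top-I)],\ xx^\top-I\big\rangle,$$
so $\mathbb E_{P_{y'}}h^2\le d^{O(1)}$. By Cauchy–Schwarz, $|h|\ge\xi/2$ with probability at least $d^{-O(1)}$ under $P_{y'}$. This remains true after restricting $\|x\|_2$ to a sufficiently large polynomial bound.

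On such inputs, sampling estimates $h$ within $\xi/8$ almost always, in polynomial time. Accept when $x$ obeys the bound and the estimate has absolute value at least $3\xi/8$. This test accepts $P_0$ negligibly, by Markov's inequality, and accepts $P_{y'}$ non-negligibly. That contradicts quietness. ∎

### B.2 The coefficients and the hybrid argument

Start with a variance budget $V=1$. Run stages $s=1,\dots,2p^2$, each with $T_0=\lceil2/(y\rho_0^2)\rceil$ slots. In each slot $t$ of stage $s$:

1. draw $\rho$ from $\nu^+$ if $V>2^{-s}$, and from $\nu^-$ otherwise;
2. set $c_t=\rho\sqrt{2^{-s}y/2}$ and subtract $c_t^2$ from $V$.

There are $T=O(p^2\ell^8/y)$ slots. If all slots of stage $s$ use $\nu^+$, then $V$ falls by at least $2^{-s}$. By induction, $V\le2^{-s}$ at the end of stage $s$.

For $T_0$ independent draws from $\nu^-$, the sum $(y/2)\sum\rho^2$ has mean at most $10\ell^{-4}$ and terms at most $\ell^{-6}$. A Chernoff bound shows that, almost always,
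$$(y/2)\sum\rho^2\le\ell^{-3}.\tag{2}$$

In hybrid $i$, the first $i$ slots follow the rule and all later slots use $\nu^-$. Its output is $F$ together with
$$H_i=\sum_tc_t\sigma_t+\Big(1-\sum_tc_t^2\Big)_+^{1/2}Z.$$
The noise in $H_T$ has variance at most $2^{-2p^2}$. Hence $(F,[H_T])\approx(F,W)$.

To compare hybrids $i$ and $i-1$, let slot $i$ be in stage $s$. Condition on all the other coefficients, which have the same law in both hybrids. If the rule selects $\nu^-$ in slot $i$, the hybrids coincide.

Otherwise $V>2^{-s}$ before that slot. By (2), the later slots almost always spend at most $2^{1-s}\ell^{-3}$. So $V'=1-\sum_{t\ne i}c_t^2\ge2^{-s}/2$. With $y'=2^{-s}y/(2V')\le y$, both outputs have the form
$$\sum_{t\ne i}c_t\sigma_t+\sqrt{V'}\Big(\rho\sqrt{y'}\,\sigma_i+\sqrt{1-y'\rho^2}\,Z\Big),$$
with $\rho\sim\nu^+$ in one and $\rho\sim\nu^-$ in the other. The first sum can be sampled from $F$. Fixing the best conditioning as advice, Lemma B.1 shows that the advantage is negligible.

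Finally, $[H_0]=\beta Z+E$ with $E=\sum_tc_t[\sigma_t]$. By (2), $\sum_tc_t^2\le\ell^{-3}$ almost always, which gives the bound on $\beta$.

For the bound on $E$ we use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $X_t$ be independent centered $n\times n$ matrices with $\|X_t\|\le R$, such that $\sum\mathbb EX_tX_t^\top$ and $\sum\mathbb EX_t^\top X_t$ have norm at most $\varsigma$. Then
$$\Pr\Big[\Big\|\sum X_t\Big\|\ge z\Big]\le2n\exp\Big(-\frac{z^2}{2\varsigma+2Rz/3}\Big).$$
Condition on $F$ and the coefficients, and replace by zero any signal that violates condition 2. This almost always changes nothing, and it preserves symmetry. Identity covariance lets us take $\varsigma=n/\ell^3$, and condition 2 gives $R=\sqrt n/\ell^3$. The probability at $z=\sqrt n/100$ is $e^{-\Omega(\ell^3)}$. ∎

## C PROOF OF THEOREM 2.3

First take $W_i=\beta_iZ_i+E_i$, and condition on pairs satisfying (1). Then $\Omega_i=\beta_i\Gamma_i+\Delta_i$, where $\Delta_i$ is a fixed antisymmetric matrix with $\|\Delta_i\|\le1/50$. The $\Gamma_i$ are independent antisymmetric Gaussian matrices with off-diagonal variance $1/n$. Their law is invariant under orthogonal conjugation.

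**Lemma C.1.** *For such $\beta,\Gamma,\Delta$ and large $n$, the random step $X\mapsto Xe^{\beta\Gamma+\Delta}$ contracts the Wasserstein-1 distance on $SO(n)$, taken with the Frobenius geodesic metric, by a factor $0.9$.*

*Proof.* Write $Y=Xe^H$, where $\|H\|_F$ is the distance from $X$ to $Y$. Consider the random path
$$\varphi(s)=Xe^{sH/2}\,O_s\,e^{sH/2},\qquad O_s=\exp\big(\beta\Gamma+e^{sH/2}\Delta e^{-sH/2}\big),\qquad0\le s\le1.$$
Its start is a step from $X$. Its end equals $Y\exp(\beta e^{-H/2}\Gamma e^{H/2}+\Delta)$, which has the law of a step from $Y$.

On antisymmetric matrices, the exponential is 1-Lipschitz in both the operator and Frobenius norms. This follows from $e^P-e^{P'}=\int_0^1e^{tP}(P-P')e^{(1-t)P'}dt$. With $O=e^{\beta\Gamma}$, we obtain $\|O_s-O\|\le\|\Delta\|$ and $\|O_s'\|_F\le\|\Delta\|\,\|H\|_F$. Therefore
$$\|\varphi'(s)\|_F\le\tfrac12\|HO+OH\|_F+2\|\Delta\|\,\|H\|_F.$$

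The map $H\mapsto\mathbb E\,O^\top HO$ commutes with orthogonal conjugation, which acts absolutely irreducibly on antisymmetric matrices. So this map is a scalar $c$. Taking its trace gives
$$c=\frac{\mathbb E[(\operatorname{tr}O)^2-\operatorname{tr}O^2]}{n(n-1)}.$$
Write the eigenvalues of $\Gamma$ as $\mathrm i\theta_j$. By Wigner's law, the averages of $\theta_j^2$ and $\theta_j^4$ tend in probability to 1 and 2. The inequalities $1-x^2/2\le\cos x\le1-x^2/2+x^4/24$ put $\operatorname{tr}O/n$ in $[0.49,0.595]$ with probability $1-o(1)$, uniformly in $\beta$. Hence $c\le0.36$.

Since $\mathbb E\|HO+OH\|_F^2=2(1+c)\|H\|_F^2$, the expected length of the path is at most $(\sqrt{0.68}+0.04)\|H\|_F\le0.9\|H\|_F$. ∎

Haar measure is stationary for every step, and $SO(n)$ has diameter at most $\pi\sqrt n$. A product of $L$ exact exponentials can thus be coupled to a Haar matrix within $2^{-\Omega(p^2)}$ almost always. Multiplying by $S_1$ or $S_2$ gives Haar measure on $O(n)$.

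Householder reduction writes $G$ as an orthogonal matrix times $B$ times an orthogonal matrix (Silverstein, 1985; Dumitriu and Edelman, 2002). By orthogonal invariance, $U_1BU_2$ is therefore standard Gaussian for independent Haar $U_1,U_2\in O(n)$. Also $\|B\|\le n$ almost always. This proves the theorem for the reference matrices with exact exponentials.

With exact exponentials and $\|B\|\le n$, the map $\Phi$ is efficient and polynomially Lipschitz. So the conclusion passes to the given $W_i$. For the reference matrices, $\|\Omega_i\|\le3$ almost always. Applying a smooth test of the norm shows that $\|\Omega_i\|\le4$ almost always for the given matrices. Replacing each exponential by $\exp_p$ then changes the output by $2^{-\Omega(p^2)}$. ∎

## D THE TWO SIGNALS ARE QUIET

The next lemma turns a rare detection event into a likely one.

**Lemma D.1.** *Let $X$ be Gaussian with any mean and with covariance at most $2I$. Put $X'=X/\ell+\sqrt{1-\ell^{-2}}Z$. Suppose that a test $g$ accepts $X'$ with probability $\zeta\ge d^{-C}$. Given $X$, draw $\lceil d^{C+1}\rceil$ independent copies of $X'$. Then $g$ accepts one of them with probability $1-o(1)$.*

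*Proof.* In the eigenbasis of the covariance, the coordinate pairs of $(X,X')$ are independent, with correlations at most $\varrho=2/\ell$. Gaussian hypercontractivity (Nelson, 1973) states that, in this situation,
$$\|\mathbb E[g(X')\mid X]\|_2\le\|g(X')\|_{1+\varrho^2}.$$
The conditional acceptance probability thus has mean $\zeta$ and second moment at most $\zeta^{2/(1+\varrho^2)}\le\zeta^2e^{8C/\ell}$. By Chebyshev's inequality, it exceeds $\zeta/2$ with probability $1-o(1)$. ∎

If $X$ is standard Gaussian, so is every copy of $X'$. Repetition therefore preserves a negligible acceptance probability under the null.

We also use a consequence of Cauchy–Schwarz. For probability measures $P,Q$ and a test $g$,
$$\mathbb E_Qg\ \ge\ (\mathbb E_Pg)^2\big/\mathbb E_Q(dP/dQ)^2.\tag{3}$$

### D.1 Proof of Lemma 3.2

The sign matrix $S$ cancels all correlations between distinct coordinates. The permutation makes every variance equal to $\|F\|_2^2/M=1$. Almost always $\|F\|\le5\sqrt m$, which gives condition 2.

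Put $\lambda=m^{-\delta}$ and $\sqrt y=\lambda/\ell^2$. Suppose that $f$ violates condition 1. Define a test $g(A,Y)$ that normalizes $A$ to $F$, applies a fresh permutation and fresh signs to $Y$ as in the definition of $\sigma$, and runs $f$. It accepts $(A,Z)$ negligibly. For every fixed $\pi$, it accepts $(A,\sqrt yF^\pi+\sqrt{1-y}Z)$ with the same non-negligible probability.

Almost always $|\|A\|_2-\sqrt M|\le\ell$. For such $A$, replacing $F^\pi$ by $A^\pi$ shifts the mean by at most one noise standard deviation in Euclidean norm. The denominator in (3) is then at most $e$. So $g$ accepts $(A,\sqrt yA^\pi+\sqrt{1-y}Z)$ with probability at least $d^{-C}$, for some $C$ and infinitely many $d$.

Let $X$ be an instance of Assumption 3.1. In the correlated case with fixed $\pi$, it is Gaussian with covariance eigenvalues $1\pm\lambda$. The vector $X'$ is then a pair with the same $\pi$ and correlation $\lambda/\ell^2=\sqrt y$. Lemma D.1 gives advantage $1-o(1)$, a contradiction. ∎

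### D.2 Proof of Lemma 4.2

We have $\mathbb Euu^\top=(k/K)I$, so $\sigma$ has identity covariance, and it is symmetric. Almost always $\|u\|_2\|v\|_2\le4km$. Then $\sqrt y\|\sigma\|\le n^\gamma/\ell^2$, which gives condition 2.

Suppose that $f$ violates condition 1. The density ratio of $\sqrt{1-y}Z$ to $Z$ has second moment $(1-y^2)^{-n^2/2}\le2$. By (3), $f$ also accepts $\sqrt y\sigma+Z$ non-negligibly.

**From tensors to block signals.** Define a randomized map $\Psi$ on tensors in $(\mathbb R^N)^{\otimes r}$.

1. Use $r_1+r_2$ modes as the row index, with $r_1$ of them naming the block. Use the other modes likewise for columns.
2. Permute the row blocks uniformly and rotate each by an independent Haar matrix. Do the same for the column blocks.
3. Multiply each row block and each column block by an independent copy of $\chi_m/(2\sqrt m)$. These factors are almost always at most 1.
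4. Add independent Gaussian noise to restore every noise variance to 1.

Up to negligible total variation distance, $\Psi$ sends $Z$ to $Z$.

Now take any sets $C_1,\dots,C_r\subset[N]$ of size $k_0$, and put $\Theta=\mathbf 1_{C_1}\otimes\cdots\otimes\mathbf 1_{C_r}$. Its row factor has $k$ nonzero blocks, each of norm $k_0^{r_2/2}$, and so does its column factor. A uniform unit vector times an independent $\chi_m$ is standard Gaussian. Hence $\Psi$ sends $\ell^{-2}\Theta+Z$ to
$$\frac{k_0^{r_2}}{4\ell^2m}\,uv^\top+Z=\sqrt y\,\sigma+Z,$$
again up to negligible distance, whatever the sets are. By Lemma D.1 applied to $g=f\circ\Psi$, there is a test that accepts $\ell^{-1}\Theta+Z$ with probability $1-o(1)$ and accepts $Z$ negligibly.

**From hypergraphs to tensors.** Let $\phi$ be the standard normal density. Let $\phi_1$ be the density of $\mathcal N(1/\ell,1)$ conditioned on $[-\ell/2,\ell/2]$. For large $d$ we have $\phi_1\le2\phi$, so $\phi_0=2\phi-\phi_1$ is a density.

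Split the vertices at random into $r$ parts of size $N$. For each $r$-tuple with one vertex in each part, sample from $\phi_1$ if it is an edge and from $\phi_0$ otherwise. Under the null, the resulting tensor is exactly standard Gaussian. If the clique splits evenly, the tensor is within negligible total variation distance of $\ell^{-1}\Theta+Z$.

The even split is the most likely one, so it has probability at least $(rk_0+1)^{-r}$. Try $N^r$ independent partitions, and accept if the test accepts any of them. Some partition splits the clique evenly with probability $1-o(1)$. The advantage is therefore $1-o(1)$, contradicting Assumption 4.1. ∎

## E PROOFS OF THE SKETCHING GUARANTEES

**Proof of Theorem 3.3.** Apply Theorem 2.2 to the signal of Lemma 3.2, with small $\delta$. Draw $2LQ$ sums $W$ independently given one template $F$. Both the sums and their reference matrices are samplable from $F$, so a hybrid argument replaces them one at a time. Theorem 2.3 then gives $Q$ matrices that are jointly $\approx$ independent Gaussians.

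Each sum has $m^{2\delta}d^{o(1)}$ terms, and each term is described by a signed permutation and a coefficient. Applying a term takes one product with $F$ and $O(m)$ other operations. All $Q$ matrices follow the same sequence of steps. Running $q$ of them together turns each product with $F$ into a product with a $2m\times q$ matrix. ∎

**Proof of Theorem 4.3.** Fix a small $\eta>0$ and take $\gamma=1/2-\eta$. Put $m_*=(d\sqrt b)^{1/(\kappa+3/2)}$. The condition $\alpha\ge1/(\kappa+1)$ gives $m_*\le b^{1+o(1)}$. So we can fix $r_1,r_2$ such that the least $N$ with $n=N^{r_1+r_2}\ge b$ has $n=O(b)$ and $m_*d^{-\eta}\le m\le m_*d^{\eta}$.

*Indistinguishability.* By Theorem 3.3, we may replace all the small matrices by independent Gaussian ones. This step is valid because their entries almost always lie in $[-d,d]$. After clipping to that range, the outer sums are efficient, polynomially Lipschitz functions of those entries.

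No row is used twice. So after the replacement, the outer sums are independent, and each is exactly the sum in Theorem 2.2 for the block signal. Lemma 4.2 and Theorems 2.2 and 2.3 give $\hat G\approx G$.

*Cost.* Each outer sum has $T=n^{1+2\eta+o(1)}$ terms. On each side it needs at most
$$Tk/m+K\le K^{3/2}n^{2\eta+o(1)}$$
small matrices. Run the $\lceil d/n\rceil$ outer maps $\Phi$ together. There are $d^{o(1)}$ batches, each of size
$$q\le d\sqrt b\;m^{-3/2}d^{O(\eta)}\le m^\kappa d^{O(\eta)}.$$
By Theorem 3.3, a batch costs $m^{\omega(\kappa)}d^{O(\eta)}$. All other work, including sampling, costs $(m^2+qm)d^{O(\eta)}$. This is no larger, because $\omega(\kappa)\ge\kappa+1\ge2$. Taking $\eta$ small completes the proof. ∎

**Proof of Corollary 4.4.** The law of a stochastically rounded vector is $2^p$-Lipschitz in the vector, from $\ell_1$ distance to total variation distance. Couple two executions with different matrices until their first disagreement. There are polynomially many products, each with a vector of norm at most $2^p$. Hence any test of the output is a smooth test of the matrices. Replace the matrices one at a time using Theorem 4.3. ∎
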